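# A Short Proof of the Approximation Bound for Belief-Aware Inventory Control

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short proof of the error bound that Beck and Pham propose for inventory control with medoid-clustered beliefs. The proof follows the joint law of the demand history and the mixture component. A Bayesian update leaves the error in this law unchanged, and a projection adds at most the clustering error. No contraction or Lipschitz lemma is needed, and the quadratic horizon weights improve to linear ones. The original statement is false as printed, so we prove it with two corrections: the cost constant must control the per-period cost, and the clustering error must be averaged over the beliefs that the reduced recursion projects. Counterexamples with optimal medoids justify both corrections. If the clustering error is averaged over exact posteriors instead, we show that exponential weights suffice and that no polynomial weights do.

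## 1 Introduction

Replacing a continuous belief space by finitely many points is a standard way to make partially observed control tractable. Beck and Pham [1] apply it to inventory control under mixture demand. Their error analysis has three stages: a contraction lemma for belief updates, an inductive Lipschitz estimate for the Q-values, and a second induction for the error. The shortest route we know in the literature has two stages. It derives Lipschitz continuity from the piecewise linearity of the value function [2, 3] and then propagates a worst-case projection error through the Bellman equation, as in [4, Theorem 5.1]. The closest argument to ours is that of McAllester and Singh [5], who compare exact and simplified models on a common tree of histories. We use that viewpoint and the elementary $\ell_1$ facts in their Lemmas 13 and 14. They go on to estimate normalized posteriors and to prove a value transfer recursion, and both steps can be dropped here by staying with joint laws. Our passage from demand laws to costs is the usual simulation lemma argument [6], which appears for inventory models in [7]. We make three contributions: **(1)** a proof of the corrected bound whose only recursive estimate is one triangle inequality; **(2)** linear horizon weights in place of quadratic ones, for arbitrary medoids and with no mixing assumption; and **(3)** counterexamples showing why the printed statement must be corrected.

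## 2 Problem Statement: Inventory Control with Setup Costs and Backlogs

The bound concerns one product and one planning window, so we omit the product index and number the periods $s=0,\dots,H-1$. Demand takes values in $\{0,\dots,D\}$. Given integers $I_{\min}\le 0\le I_{\max}$, the feasible orders at inventory level $I\le I_{\max}$ are

$$\mathcal A(I)=\{\max(0,I_{\min}-I),\dots,I_{\max}-I\}.$$

An order $q$ followed by demand $d$ leads to inventory $I+q-d$ and costs

$$c(I,q,d)=c_{\text{setup}}\mathbf 1\{q>0\}+c_{\text{hold}}[I+q-d]^+ +c_{\text{backlog}}[d-I-q]^+, \tag{1}$$

with nonnegative coefficients. Orders are chosen to minimize the expected sum of these costs.

## 3 Exact and Reduced Belief-Aware Control

### 3.1 Mixture Demand and Belief Dynamics

A hidden component $k\in\{1,\dots,K\}$ is drawn once. Given $k$, the demands are independent with probabilities $p_s(d\mid k)>0$. In [1] these are discretized truncated normal distributions with period-dependent parameters, but our bounds do not use that form. A belief $b$ is a probability vector over the components. Its demand forecast and Bayesian update are

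$$P_{s,b}(d)=\sum_k b(k)\,p_s(d\mid k),\qquad \tau_s(b,d)(k)=\frac{b(k)\,p_s(d\mid k)}{P_{s,b}(d)}. \tag{2}$$

The exact Q-values satisfy

$$Q_s^{\text{mix}}(I,b,q)=\sum_d P_{s,b}(d)\Big[c(I,q,d)+V_{s+1}^{\text{mix}}\big(I+q-d,\tau_s(b,d)\big)\Big]. \tag{3}$$

Here and in the reduced model, $V_s=\min_{q\in\mathcal A(I)}Q_s$ and $V_H=0$.

### 3.2 Projection onto Medoids

For $s<H$, let $M_s$ be a nonempty set of at most $N$ beliefs, called medoids. Let $\Pi_s$ send each belief to an $\ell_1$-nearest medoid, with a fixed rule for ties, and let $\Pi_H$ be the identity. The reduced Q-values are

$$Q_s^{\text{red}}(I,b,q)=\sum_d P_{s,\Pi_s b}(d)\Big[c(I,q,d)+V_{s+1}^{\text{red}}\big(I+q-d,\Pi_{s+1}\tau_s(\Pi_s b,d)\big)\Big]. \tag{4}$$

Started from belief $b$ in period $h$, this recursion follows the chain

$$x_h=b,\qquad y_s=\Pi_s x_s,\qquad d_s\sim P_{s,y_s},\qquad x_{s+1}=\tau_s(y_s,d_s). \tag{5}$$

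We write $\widehat{\mathbb P}$ and $\widehat{\mathbb E}$ for its law and expectation. The clustering error in period $s$ is

$$\delta_s=\widehat{\mathbb E}\Big[\min_{m\in M_s}\|x_s-m\|_1\Big]=\widehat{\mathbb E}\,\|x_s-y_s\|_1. \tag{6}$$

This is Equation (8) of [1], where the distribution of the belief is left unspecified. With our choice, $\delta_s$ depends on the starting pair $(h,b)$ and can be computed exactly by one forward pass over the medoids.

Equation (9) of [1] can also be read with $\tau_s(b,d)$ in place of $\tau_s(\Pi_s b,d)$. The two versions agree at medoids, so the only change in (5) is that $x_{h+1}=\tau_h(b,d_h)$. All results below cover both versions.

### 3.3 Theoretical Guarantees

We first fix the cost constant. Let $B$ be any number such that

$$0\le c(I,q,d)\le 2B\qquad\text{for all feasible }(I,q,d). \tag{7}$$

Beck and Pham describe their constant as the largest one-period cost difference. Since $c(0,0,0)=0$, the choice $B=\max c-\min c$ does satisfy (7). Their formula,

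$$B_0=\max\big(c_{\text{hold}}I_{\max},\ c_{\text{backlog}}I_{\min}+c_{\text{setup}}\big),$$

need not satisfy it. It is repaired by replacing $I_{\min}$ with the largest possible backlog:

$$B=\max\big(c_{\text{hold}}I_{\max},\ c_{\text{backlog}}(D-I_{\min})+c_{\text{setup}}\big). \tag{8}$$

With this choice, a period that ends in backlog costs at most $B$, and any other period costs at most $c_{\text{setup}}+c_{\text{hold}}I_{\max}\le 2B$. When $I_{\min}=0$, as in the experiments of [1], $B_0$ itself satisfies (7) if $c_{\text{backlog}}D\le B_0$. The proof of Lemma 2 in [1] already relies on that inequality.

**Theorem 1 (Approximation Error).** *Assume (7). For all medoid sets, periods $h<H$, inventory levels $I$, beliefs $b$ and orders $q\in\mathcal A(I)$,*

$$\big|Q_h^{\text{mix}}(I,b,q)-Q_h^{\text{red}}(I,b,q)\big|\ \le\ B\sum_{s=h}^{H-1}(H-s)\,\delta_s\ \le\ B\sum_{s=h}^{H-1}(H-s)^2\,\delta_s .$$

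The last expression is the bound of [1, Theorem 1], with $\delta_s$ and $B$ specified by (6) and (7). Averaging both sides over any distribution of $b$ bounds the mean error, which is the quantity treated in the appendix of [1]. Replacing $\delta_s$ by the covering radius of $M_s$ gives a bound that is uniform in $b$. The proof is in Appendix A.1.

The other natural meaning of the clustering error is

$$\delta_s^*=\mathbb E\Big[\min_{m\in M_s}\|b_s-m\|_1\Big], \tag{9}$$

where $b_s$ is the exact posterior in the exact model started from $b_h=b$. The distinction between (9) and (6) parallels that between marginal and Markovian quantization [8]. For (9), the same proof yields larger weights.

**Corollary 1 (Error in Terms of Exact Posteriors).** *In the setting of Theorem 1,*

$$\big|Q_h^{\text{mix}}(I,b,q)-Q_h^{\text{red}}(I,b,q)\big|\ \le\ B\sum_{s=h}^{H-1}\frac{3^{H-s}-1}{2}\,\delta_s^* .$$

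For a fixed horizon, the reduced Q-values therefore converge to the exact ones whenever either kind of clustering error tends to zero. The corollary is proved in Appendix A.2.

## 4 Counterexamples

This section explains the corrections to the original statement. Nothing in it is used to prove Theorem 1.

### 4.1 Setup

We take $K=2$, $D=1$, $I_{\min}=I_{\max}=0$ and the uniform prior in period $0$. Every order is then forced to be $q=-I$. Each Bernoulli distribution with parameter in $(0,1)$ is a discretized truncated normal on $\{0,1\}$, because the mass of $[1/2,1]$ moves continuously from $0$ to $1$ as the location runs over the real line. The examples thus lie within the model of [1]. Their medoids minimize (9) exactly, with the posteriors generated from the prior.

### 4.2 Results

**The printed constant is too small.** Let $H=2$, $N=1$, $c_{\text{setup}}=1$ and $c_{\text{backlog}}=\beta>0$. For $0<\eta<1/4$, set

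$$p_0(1\mid1)=\eta,\quad p_0(1\mid2)=3\eta,\qquad p_1(1\mid1)=\tfrac14,\quad p_1(1\mid2)=\tfrac34 .$$

The first medoid is the prior, so (6) and (9) agree in period $1$. The posterior probability of component $2$ is $3/4$ with probability $2\eta$, and is $u=(1-3\eta)/(2-4\eta)<1/2$ otherwise. The optimal medoid is the more likely point $u$. With $g=3/4-u$, the mean clustering error is $\delta_1=4\eta g$.

At $h=1$ and $I=q=0$, the Q-value gap is $\beta g/2$ at belief $3/4$ and zero at $u$. Its mean is $\beta\eta g$. Since $B_0=1$, the printed bound equals $4\eta g$. For $\beta>4$ it fails both pointwise and in the mean.

**A pointwise bound must account for the starting belief.** In the same example, the gap at belief $3/4$ is $\beta/(8\eta)$ times the mean clustering error. This ratio is unbounded as $\eta\to0$ while the costs stay fixed. Hence no cost constant gives a pointwise bound in terms of an error averaged over starting beliefs.

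**Exact posteriors do not give polynomial weights.** One might still hope to keep (9) by correcting $B$ and bounding only the mean gap. This also fails, because repeated projection can carry a belief far from the exact posterior.

**Proposition 1 (Exponential Error Growth).** *For every $n\ge10$ there is a family of instances indexed by small $\eta>0$, with $H=n+1$, $N=2$, costs in $[0,1]$, a deterministic initial belief $b$ and medoids minimizing (9), such that*

$$\liminf_{\eta\to0}\ \frac{Q_0^{\text{red}}(0,b,0)-Q_0^{\text{mix}}(0,b,0)}{\sum_{s=0}^{n}\delta_s^*}\ \ge\ \frac{(5/4)^n-8}{32\,n}.$$

The weights in Corollary 1 therefore cannot be replaced by any polynomial in the horizon. Appendix B gives the construction.

**Belief updates need not contract strictly.** If all components have the same demand distribution, the update (2) is the identity. This contradicts the strict contraction asserted in Lemma 1 of [1], which we do not use.

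## 5 Conclusion and Future Work

The corrected approximation bound follows from the fact that projection errors add up in the joint law of demand history and component. The argument gives linear horizon weights and shows that the clustering error should be measured along the reduced chain. It suggests fitting medoids forward in time to the beliefs $x_s$, which remains to be tested on demand data. We leave open the best exponential rate for (9), which lies between $5/4$ and $3$.

## A Theoretical Analysis and Proofs

### A.1 Proof of the Approximation Bound

*Proof of Theorem 1.* Fix $h,I,b,q$. For a demand history $w=(d_h,\dots,d_{s-1})$, let $\mathbb P(w,k)=b(k)\prod_{r=h}^{s-1}p_r(d_r\mid k)$ be the exact joint law. The history determines the beliefs $x_s$ and $y_s$ in (5), whose entries we write as $x_s(k\mid w)$ and $y_s(k\mid w)$. Define

$$e_s=\sum_{w,k}\big|\mathbb P(w,k)-\widehat{\mathbb P}(w)\,x_s(k\mid w)\big|,\qquad\text{so that } e_h=0 .$$

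**Comparing the Laws:** By Bayes' rule (2), appending a demand $d$ to $w$ gives

$$\mathbb P(wd,k)=\mathbb P(w,k)\,p_s(d\mid k),\qquad \widehat{\mathbb P}(wd)\,x_{s+1}(k\mid wd)=\widehat{\mathbb P}(w)\,y_s(k\mid w)\,p_s(d\mid k).$$

The common factor $p_s(d\mid k)$ sums to one over $d$. The triangle inequality and (6) then give

$$e_{s+1}=\sum_{w,k}\big|\mathbb P(w,k)-\widehat{\mathbb P}(w)\,y_s(k\mid w)\big|\ \le\ e_s+\delta_s. \tag{10}$$

Summing out $k$ shows that the two laws of $(d_h,\dots,d_s)$ are at $\ell_1$ distance at most $e_{s+1}\le\delta_h+\dots+\delta_s$.

**Comparing the Costs:** Orders affect neither demands nor beliefs. Thus (3) and (4) are ordinary backward induction on the same finite tree of demand histories, under $\mathbb P$ and $\widehat{\mathbb P}$ respectively. Both Q-values are minima of expected total cost over the same rules: order $q$ first, and then place feasible orders as functions of past demand.

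Under any such rule, the cost $C_s$ of period $s$ is a function of $(d_h,\dots,d_s)$, and $|C_s-B|\le B$ by (7). Subtracting the constant $B$ does not change a difference of expectations, so $|\mathbb EC_s-\widehat{\mathbb E}C_s|\le Be_{s+1}$. Since this holds for every rule, the two minima satisfy

$$\big|Q_h^{\text{mix}}(I,b,q)-Q_h^{\text{red}}(I,b,q)\big|\ \le\ B\sum_{s=h}^{H-1}e_{s+1}\ \le\ B\sum_{s=h}^{H-1}(H-s)\,\delta_s. \tag{11}$$

Finally, $H-s\le(H-s)^2$. □

**The Other Version of the Recursion.** If $x_{h+1}=\tau_h(b,d_h)$, only the case $s=h$ of (10) needs checking. Both models then have the same posterior after $d_h$, so

$$e_{h+1}=\sum_d|P_{h,b}(d)-P_{h,y_h}(d)|\le\|b-y_h\|_1=\delta_h .$$

The rest of the proof is unchanged.

### A.2 Proof of the Bound for Exact Posteriors

*Proof of Corollary 1.* For $v\in\mathbb R_{\ge0}^K$, let $\varphi_s(v)=\min_{m\in M_s}\big\|v-\|v\|_1m\big\|_1$. The triangle inequality gives $|\varphi_s(v)-\varphi_s(v')|\le2\|v-v'\|_1$. Since $\varphi_s$ is positively homogeneous,

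$$\delta_s^*=\sum_w\varphi_s\big(\mathbb P(w,\cdot)\big),\qquad \delta_s=\sum_w\varphi_s\big(\widehat{\mathbb P}(w)\,x_s(\cdot\mid w)\big).$$

Hence $\delta_s\le\delta_s^*+2e_s$, and (10) gives $e_{s+1}\le3e_s+\delta_s^*$. It follows that $e_{s+1}\le\sum_{r=h}^s3^{s-r}\delta_r^*$. Insert this into the first inequality of (11) and sum the geometric series. □

## B Construction of the Exponential Counterexample

*Proof of Proposition 1.* Use the setup of Section 4.1 with $c_{\text{setup}}=0$ and $c_{\text{backlog}}=1$. The cost of each period then equals its demand. For $0\le j<n$, put

$$\lambda_j=(4/5)^j,\qquad a_j=2^{-n-1}(15/8)^j,$$

$$p_j(1\mid1)=\eta\lambda_j(1-2a_j),\qquad p_j(1\mid2)=\eta\lambda_j(1+2a_j).$$

In the last period, let $p_n(1\mid1)=1/4$ and $p_n(1\mid2)=3/4$. Write $S_s=\sum_{j<s}\lambda_ja_j$. All asymptotic notation refers to $\eta\to0$ with $n$ fixed.

We identify a belief with the number $z=b(2)-1/2$. The prior is then $0$, the $\ell_1$ distance is $2|z-z'|$, and

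$$P_{j,z}(1)=\eta\lambda_j(1+4a_jz)\quad(j<n),\qquad P_{n,z}(1)=\tfrac12+\tfrac z2. \tag{12}$$

In a period $j<n$, zero demand moves any belief by $O(\eta)$, and a unit demand sends a belief of size $O(\eta)$ to $a_j+O(\eta)$.

**Exact Posteriors:** At time $s\le n$ there are three kinds of histories.

- The history without demand has probability $1-O(\eta)$ and posterior $u_s=O(\eta)$.
- The history with a single demand, in period $j<s$, has probability $\eta\lambda_j+O(\eta^2)$ and posterior $a_j+O(\eta)$.
- The remaining histories have total probability $O(\eta^2)$.

The mean posterior equals the prior, so $u_s=-\eta S_s+O(\eta^2)$.

**Optimal Medoids:** At time $0$ the prior is a medoid, and $\delta_0^*=0$. For $1\le s\le n$, let $\{m_s,z_s\}$ minimize (9), with $m_s$ the point nearer to $u_s$. The minimization may run over all beliefs or only over reachable ones. Any pair containing $u_s$ has error $O(\eta)$, so $m_s=O(\eta)$. Consequently,

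$$\tfrac12\delta_s^*=(1-O(\eta))\,|m_s-u_s|+\eta\big(S_s-G_s(z_s)\big)+O(\eta^2), \tag{13}$$

where

$$G_s(z)=\sum_{j<s}\lambda_j\big[a_j-|a_j-z|\big]^+ .$$

We claim that $G_s$ has the unique maximizer $a_{\max(s-2,0)}$. The function is convex between consecutive points $a_j$. It is smaller than $G_s(a_0)$ to the left of $a_0$, and smaller than $G_s(a_{s-1})$ to the right of $a_{s-1}$. It therefore suffices to compare the points $a_j$, and the case $s=1$ is immediate. For $s\ge2$ and $0\le\ell\le s-1$, direct substitution gives

$$\frac{G_s(a_{s-1-\ell})}{\lambda_{s-1}a_{s-1}}=\Big(\frac23\Big)^{\ell}\left[\sum_{r=0}^{\ell}\Big(\frac45\Big)^r+\frac1{12}\mathbf 1\{\ell<s-1\}\right].$$

This is at least $1.2$ for $\ell=1$. It is below $1.09$, $1.13$ and $0.90$ for $\ell=0,2,3$ respectively, and below $(2/3)^4(5+1/12)<1.01$ for $\ell\ge4$. The claim follows.

Now consider the reachable pair formed by $u_s$ and the single-demand posterior that tends to this maximizer. Half its clustering error is $\eta(S_s-\max G_s)+O(\eta^2)$. Comparing with (13) gives

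$$(1-O(\eta))\,|m_s-u_s|+\eta\big(\max G_s-G_s(z_s)\big)\le O(\eta^2).$$

Both terms on the left are nonnegative, and $G_s$ is continuous with a unique maximizer. We conclude that

$$m_s=u_s+O(\eta^2),\qquad z_s=a_{\max(s-2,0)}+o(1),\qquad \delta_s^*\le2\eta S_n+O(\eta^2). \tag{14}$$

**Reduced Chain:** For small $\eta$, the chain (5) follows the medoids $m_s$ until the first demand. The history with a single demand, in period $j<n$, again has probability $\eta\lambda_j+O(\eta^2)$. That demand moves the belief to $a_j+O(\eta)$, which by (14) is projected to $z_{j+1}$.

Each later zero demand leaves the belief within $O(\eta)$ of $z_s$. The ratio $z_{s+1}/z_s$ tends to $1$ or $15/8$, both less than $2$, so this belief is nearer to $z_{s+1}$ than to $m_{s+1}$. Every single-demand history therefore ends at $y_n=z_n=a_{n-2}+o(1)$. Histories with several demands have total probability $O(\eta^2)$. Thus

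$$\widehat{\mathbb E}\,y_n=-\eta S_n+\eta\,a_{n-2}\sum_{j<n}\lambda_j+o(\eta)\ \ge\ \eta\,(a_{n-2}-S_n)+o(\eta).$$

**Combining the Estimates:** For $j<n$ we have $\widehat{\mathbb E}\,y_j=O(\eta)$, while the exact posterior has mean zero. By (12), the expected costs of the two models in these periods differ by $O(\eta^2)$. The last period then gives

$$Q_0^{\text{red}}(0,b,0)-Q_0^{\text{mix}}(0,b,0)=\tfrac12\,\widehat{\mathbb E}\,y_n+O(\eta^2)\ \ge\ \tfrac\eta2\,(a_{n-2}-S_n)+o(\eta).$$

By (14), $\sum_{s=0}^n\delta_s^*\le2n\eta S_n+O(\eta^2)$. This sum is positive because more than two posteriors are reachable at time $n$. Finally, $\lambda_ja_j=a_0(3/2)^j$, so $S_n\le2a_0(3/2)^n$ and

$$\frac{a_{n-2}}{S_n}\ \ge\ \frac{32}{225}\Big(\frac54\Big)^n\ \ge\ \frac18\Big(\frac54\Big)^n>1\qquad(n\ge10).$$

The lower limit in the proposition is therefore at least

$$\frac{a_{n-2}/S_n-1}{4n}\ \ge\ \frac{(5/4)^n-8}{32\,n}. \qquad\square$$
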